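# On the Futility of Dynamics When the Principal Can Monitor the Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal contracts for $T$ rounds with one agent, whose shocks are drawn independently from a distribution that only he knows. Balseiro, Kim, and Russo (2021) showed that, in a broad class of games, a principal who sees only the agent's reports minimizes worst-case regret by repeating a single-round mechanism. We ask whether this remains true when she also observes signals of his shocks and hidden actions. The earlier proof fails, because the point-mass distributions on which it rests can become learnable at zero regret. We show that the conclusion nevertheless survives in continuous games with finitely many signals, quasilinear utilities, and uncapped payments. If all distributions are possible, every guarantee of a dynamic mechanism that is continuous and linear in the distribution is met by a static mechanism. Dynamics therefore cannot reduce minimax regret at any horizon, provided that an informed principal could extract the full surplus, as she can when she observes her own payoff. For a family of selling problems with a binary signal, we compute the minimax regret in closed form. We also show that dynamics can help when the class of distributions is not dense or when payments are capped.

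## 1 Introduction

A principal in a long relationship usually learns more than what the agent tells her. A platform counts clicks, a licensor sees sales, and an employer sees output. Such evidence seems to favor dynamic mechanisms. One observation says little, while many observations allow accurate tests of the agent's claims.

Balseiro, Kim, and Russo (2021), henceforth BKR, studied a principal who has no such evidence. Her agent privately knows the distribution $F$ of his shocks, and she minimizes worst-case regret against a principal who knows $F$. For a broad class of games, BKR prove that she should repeat one single-round mechanism. Their lower bound uses agents whose shock never changes. Each of these agents can imitate any other perfectly, so a dynamic mechanism can be replaced by its time average.

Monitoring destroys this argument. Suppose that a seller offers one good per round to a buyer with value $\theta_t\in[0,1]$. After each round she sees a bit $y_t$ that equals one with probability $\sqrt{\theta_t}$. If the value is a constant $\theta$ and $T\ge2$, she can hand over every good and charge $Ty_1y_2$. Her expected revenue is $T\theta$, so her regret is zero. Yet we will see that every static mechanism has regret at least $T/(2e)$, even over constant values.

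Now let the buyer's values be drawn from an arbitrary distribution. We show that the advantage of dynamics disappears entirely: the minimax regret is exactly $T/(2e)$ for every $T$. The signals are useful, since the regret without them is $T/e$. But nothing is gained by combining signals from different rounds.

### 1.1 Contributions

We work with one agent, quasilinear utilities, compact sets of shocks, outcomes and hidden actions, and a finite set of signals.

1. **Static optimality.** Suppose that the class of possible distributions is rich and payments are uncapped. We convert any dynamic mechanism with a continuous linear guarantee into a static mechanism with the same guarantee (Theorem 1). If an informed principal extracts the full surplus, the minimax regret is therefore $T$ times the value of a single-round problem (Theorem 2).

2. **A closed form.** In the selling problem with a binary signal of mean $\psi(\theta)$, where $\psi$ is continuous, concave, and increases from $0$ to $1$, the minimax regret is $T\max_\theta\theta\ln(\psi(\theta)/\theta)$ (Proposition 1).

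3. **The role of the assumptions.** With finitely many shocks and a class that contains the point masses, static mechanisms are optimal in all games with observable payoffs if and only if the class is dense (Theorem 3). With a rich class and observable payoffs, a sufficiently large fixed cap on per-round payments leaves the long-run minimax regret per round unchanged, although attaining it may require dynamics (Theorem 4 and Proposition 2).

### 1.2 Related Work

The closest paper is BKR, whose regret criterion we adopt. Amin, Rostamizadeh, and Syed (2013) earlier reduced repeated selling against a patient buyer to a single-round problem. Neither model has monitoring or hidden actions. Our results do not subsume those of BKR, who also cover games without money and require only that the class contain the point masses.

Carroll (2017) proves that separate screening is robustly optimal when marginal distributions are known and their correlation is not. McGovern, Napp, and Zheng (2026) prove a separation result for delegation. These results are similar in spirit to ours, but their principals receive no evidence about the agent's information.

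Contingent payments can extract information rents (Riordan and Sappington 1988, Crémer and McLean 1988), and there are several settings where more observations help. Radner (1985) uses review strategies under moral hazard. Fu, Haghpanah, Hartline, and Kleinberg (2014) use several samples to extract the full surplus over a finite family of distributions. Dai, Blanchard, and Jaillet (2025) use audits and future exclusion to allocate without money. Tang, Tao, and Wang (2026) study a single sale whose price depends on an independent sample.

Two other results limit the role of dynamics under moral hazard. Fudenberg, Holmström, and Milgrom (1990) give conditions under which short-term contracts suffice, and these conditions exclude persistent private information such as our $F$. Eső and Szentes (2017) show, in a Bayesian model, that the agent earns no rent on information that arrives after contracting. To our knowledge, exact minimax optimality of static mechanisms under monitoring is new.

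Our proofs borrow three standard ideas. We treat continuation utilities as payments, as in Abreu, Pearce, and Stacchetti (1990). We use a max-min contraction of the kind introduced by Shapley (1953). For Theorem 4, we give the agent a small share of profit to control approximate incentives, as in Madarász and Prat (2017).

## 2 Model

**Games.** The shocks $\Theta$, outcomes $\Omega$, and hidden actions $A$ are compact metric spaces, and the signals form a finite set $Y$. Given $(\theta,\omega,a)$, signal $y$ occurs with probability $\pi(y\mid\theta,\omega,a)$. If the agent pays $p$, his utility is $v(\theta,\omega,a)-p$ and the principal's is $u(\theta,\omega,a)+p$. The functions $\pi,u,v$ are continuous, and there is an outcome $\emptyset$ at which $u=v=0$. We write
$$s=u+v,\qquad s^*(\theta)=\max_{\omega,a}s(\theta,\omega,a),\qquad \langle F,g\rangle=\int g\,dF,$$
and use $\|\cdot\|$ for the supremum norm.

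**Dynamic mechanisms.** The principal commits to a mechanism. In Round 0 the agent, who knows $F$, either quits or participates and sends a message. Quitting yields outcome $\emptyset$ and payment zero in every round. Each round $t=1,\dots,T$ then proceeds as follows.

1. The agent privately observes an independent shock $\theta_t\sim F$ and sends a message.
2. The principal announces an outcome $\omega_t$, together with any message.
3. The agent privately chooses an action $a_t$.
4. The principal observes $y_t\sim\pi(\cdot\mid\theta_t,\omega_t,a_t)$, which she may reveal or conceal, and charges $p_t$.

Both parties may randomize and use their entire histories. Message spaces are standard Borel and all rules are measurable. Each mechanism has bounded payments, but the bound may depend on the mechanism. This is what we mean by *uncapped* payments.

As in BKR, a mechanism $M$ recommends to each $F\in\Delta(\Theta)$ a strategy that maximizes the agent's expected total utility. Let $U_M(F)\ge0$ and $\Pi_M(F)$ be the resulting expected utilities of the agent and the principal, each divided by $T$. The principal knows only that $F$ belongs to a class $\mathcal F$. Define
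$$\mathrm{OPT}(F,T)=\sup_M T\,\Pi_M(F),\qquad \mathrm{Regret}(T)=\inf_M\sup_{F\in\mathcal F}\{\mathrm{OPT}(F,T)-T\,\Pi_M(F)\}.$$

**Static mechanisms.** A *plan* $c$ is a distribution over triples $(\omega,P,a)$, where $P\in\mathbb R^Y$ is a payment schedule and $a$ is a recommended action. The agent sees the triple before he acts. Let
$$w(\theta,\omega,P,a)=v(\theta,\omega,a)-\sum_y\pi(y\mid\theta,\omega,a)P(y),$$
and define
$$V(\theta,c)=\mathbb E_c\,w(\theta,\omega,P,a),\quad V^+(\theta,c)=\mathbb E_c\max_{a'}w(\theta,\omega,P,a'),\quad s(\theta,c)=\mathbb E_c\,s(\theta,\omega,a).$$
Thus $V$ is the agent's utility if he obeys, and $V^+$ is his utility if he acts optimally.

A *single-round mechanism* $S$ is a Borel map from reports $\theta$ to plans $c_\theta$, with uniformly bounded payments, such that for all $\theta,\xi\in\Theta$,
$$G_S(\theta):=V(\theta,c_\theta)\ge V^+(\theta,c_\xi)\quad\text{(IC)},\qquad G_S(\theta)\ge0\quad\text{(IR)}.$$
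The principal's utility at $\theta$ is $\Pi_S(\theta)=s(\theta,c_\theta)-G_S(\theta)$.

The *static mechanism* $S^{\times T}$ runs $S$ afresh in every round. Participation, truthful reporting, and obedience are optimal for every $F$, and the principal earns $T\langle F,\Pi_S\rangle$. The value of the single-round problem is
$$r^*=\inf_S\sup_{\theta\in\Theta}\{s^*(\theta)-\Pi_S(\theta)\}. \tag{1}$$

## 3 Optimality of Static Mechanisms under Monitoring

### 3.1 Assumptions

The introductory example shows that it is no longer enough for $\mathcal F$ to contain the point masses.

**Assumption 1 (Richness).** Every finitely supported distribution on $\Theta$ is a limit, in total variation, of finitely supported members of $\mathcal F$.

This holds for $\mathcal F=\Delta(\Theta)$. For finite $\Theta$, it says that $\mathcal F$ is dense.

**Assumption 2 (Full-surplus benchmark).** For every $F\in\mathcal F$, $\mathrm{OPT}(F,T)=T\langle F,s^*\rangle$.

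The inequality $\le$ always holds because the agent can quit. We say that a game has *observable payoffs* if
$$u(\theta,\omega,a)=\sum_y\pi(y\mid\theta,\omega,a)\,\tilde u(\omega,y)$$
for some continuous $\tilde u$. This covers games in which the signal includes the principal's realized payoff. It also covers games in which her payoff depends only on the outcome, such as the selling and procurement problems of BKR.

Observable payoffs imply Assumption 2. An informed principal lets the agent choose $\omega_t$ and charges $\langle F,s^*\rangle-\tilde u(\omega_t,y_t)$. He then maximizes surplus and breaks even.

### 3.2 Main Results

Our first result does not involve the benchmark.

**Theorem 1.** *Suppose Assumption 1 holds. Let $\tau:\Theta\to\mathbb R$ be continuous, and let $M$ be a dynamic mechanism with*
$$\Pi_M(F)\ge\langle F,\tau\rangle\qquad\text{for all }F\in\mathcal F.$$
*Then some single-round mechanism $S$ satisfies $\Pi_S(\theta)\ge\tau(\theta)$ for all $\theta\in\Theta$.*

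Taking $\tau$ to be $s^*$ minus a constant gives the result on regret.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. For every $T\ge1$:*

1. *$\mathrm{Regret}(T)=Tr^*$.*
2. *If $S$ is within $\epsilon/T$ of the infimum in (1), then $S^{\times T}$ has worst-case regret at most $\mathrm{Regret}(T)+\epsilon$.*
3. *An optimal dynamic mechanism exists if and only if the infimum in (1) is attained.*

Taking $\tau$ to be a multiple of $s^*$ shows likewise that dynamics cannot improve the guaranteed fraction of the full surplus.

### 3.3 Outline of the Proof

Fix $M$ and $\tau$ as in Theorem 1, and write $U=U_M$. Let $C_0=T(\|v\|+\bar p)$, where $\bar p$ bounds the absolute payments of $M$. Let $\mathcal C$ be the set of plans whose schedules lie in $[-C_0,C_0]^Y$. This set is compact and metrizable in the weak topology, and $V,V^+,s$ are continuous on $\Theta\times\mathcal C$.

Imitating another agent in every round may be detected. We therefore consider imitation in a small fraction $h$ of the rounds. To first order in $h$, such rounds do not interact, so any statistical test acts on each of them like a payment schedule.

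**Lemma 1.** *Let $F=\sum_{i=1}^nf_i\delta_{\theta^i}$, with distinct $\theta^i$ and all $f_i>0$. There are plans $c_1,\dots,c_n\in\mathcal C$ such that*
$$\sum_if_i\,s(\theta^i,c_i)=U(F)+\Pi_M(F). \tag{2}$$
*Moreover, for all $\xi^1,\dots,\xi^n\in\Theta$ and $h\in[0,1]$, with $\hat F=\sum_if_i\delta_{\xi^i}$,*
$$U\big((1-h)F+h\hat F\big)\ge U(F)+h\sum_if_i\big[V^+(\xi^i,c_i)-V(\theta^i,c_i)\big]-2TC_0h^2. \tag{3}$$

These plans depend on $F$, and they meet the target $\tau$ only on average. We need one mechanism that meets it at every shock. We construct the agent's utility function $g$ for this mechanism first.

For continuous $g:\Theta\to\mathbb R$, let
$$\kappa_g(c)=\min_{\xi\in\Theta}\{g(\xi)-V^+(\xi,c)\}.$$
This is the largest rebate that can be added to $c$ without giving any shock more than $g$. If shock $\theta$ receives plan $c$, its utility faces two upper limits. The principal's target allows at most $s(\theta,c)-\tau(\theta)$, and incentive compatibility allows at most $V(\theta,c)+\kappa_g(c)$. For $\eta\in(0,1)$, we average these limits:
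$$(\Gamma_\eta g)(\theta)=\max_{c\in\mathcal C}\Big\{\eta\big[s(\theta,c)-\tau(\theta)\big]+(1-\eta)\big[V(\theta,c)+\kappa_g(c)\big]\Big\}. \tag{4}$$
The map $\Gamma_\eta$ is a contraction of modulus $1-\eta$ on the continuous functions. Let $g_\eta$ be its fixed point.

Nothing in (4) enforces participation. The next lemma supplies it, and it is the only step that uses the guarantee of $M$.

**Lemma 2.** *For every finitely supported $F$, $U(F)\le\langle F,g_\eta\rangle$. In particular, $g_\eta\ge0$.*

The proof shows that a violation of this inequality at one distribution produces a larger violation at a nearby distribution. As $\eta\to0$, the maximizers in (4) then yield the desired single-round mechanism. Appendix A gives the details.

## 4 Application: Selling with a Binary Signal

A seller with zero cost has one good per round. The buyer's value is $\theta\in[0,1]$, he takes no hidden action, and $\mathcal F=\Delta([0,1])$. In each round the seller observes a bit $y$ with
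$$\Pr(y=1\mid\theta)=\mu_0+\mu_1\psi(\theta),\qquad\mu_1\ne0.$$
We assume that $\psi$ is continuous and nondecreasing, that $\psi(0)=0$ and $\psi(1)=1$, and that $\psi(\theta)/\theta$ is nonincreasing on $(0,1]$. Concavity implies the last condition. The normalized signal $\tilde y=(y-\mu_0)/\mu_1$ has mean $\psi(\theta)$.

**Proposition 1.** *In this problem, $\mathrm{Regret}(T)=Tr_\psi$ for every $T$, where*
$$r_\psi=\max_{0<\theta\le1}\ \theta\ln\frac{\psi(\theta)}{\theta}.$$
*It is optimal to repeat the following mechanism. The buyer chooses $\beta\in[1/e,1]$, receives the good with probability $1+\ln\beta$, and pays $\beta\tilde y-r_\psi$. The minimax regret is the same if the signal is observed only when the good is allocated.*

The buyer thus names a price per unit of signal and receives a fixed rebate. The allocation rule is that of Bergemann and Schlag (2008), applied to value per unit of signal.

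For $\psi(\theta)=\theta^\alpha$ with $0<\alpha\le1$, we obtain
$$\mathrm{Regret}(T)=\frac{(1-\alpha)T}{e}.$$
This interpolates between zero regret with an unbiased signal and the regret $T/e$ without monitoring. The case $\alpha=1/2$ is the introductory example.

## 5 When Dynamics Help

### 5.1 Classes That Are Not Dense

For finite $\Theta$, Assumption 1 cannot be weakened. Removing any small open set of distributions makes dynamics useful in some game.

**Theorem 3.** *Let $\Theta$ be finite, and let $\mathcal F$ contain all point masses. Static mechanisms attain the minimax regret as an infimum, at every horizon and in every game on $\Theta$ with observable payoffs, if and only if $\mathcal F$ is dense in $\Delta(\Theta)$. If $\mathcal F$ is not dense, there is a finite game with observable payoffs in which every static mechanism has worst-case regret at least $\mathrm{Regret}(T)+\Omega(T)$.*

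The game uses a hidden action to let the agent imitate nearby distributions cheaply but not distant ones. A gap in $\mathcal F$ then breaks the chain of imitations through which rents accumulate.

### 5.2 Capped Payments

The mechanism in Proposition 1 uses large payments when the signal is weak. Let $\mathrm{Regret}_B(T)$ be the minimax regret, against the same benchmark, over mechanisms with $|p_t|\le B$ in every round.

**Theorem 4.** *Suppose Assumption 1 holds, payoffs are observable, and $B>\|v\|+r^*$. Then $\mathrm{Regret}_B(T)/T\to r^*$ as $T\to\infty$.*

The mechanism bills a slightly modified static contract to an account, which it settles gradually. A capped static mechanism cannot do this.

**Proposition 2.** *In the selling problem of Section 4, fix $\psi$ and $B\ge2$. As $\mu_1\to0$, the minimax regret per round over static mechanisms with cap $B$ tends to $1/e$. For every fixed $\mu_1\ne0$, however, $\mathrm{Regret}_B(T)/T\to r_\psi$.*

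## 6 Conclusion

With uncapped payments, a rich class of distributions, and a full-surplus benchmark, monitoring can reduce minimax regret, but a record of past signals cannot reduce it further. Under a cap, dynamics can help by spreading large payments over time. We have not determined the minimax regret when Assumption 2 fails, and we have not treated several agents or games without money.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 1

Let $\sigma$ be the strategy recommended to $F$. We treat quitting as a play in which every outcome is $\emptyset$ and every payment is zero.

*Step 1: The plans.* Consider the play of $\sigma$ against $M$ under $F$. Let $H_t$ be everything the agent has observed or chosen, up to and including $a_t$. For $y\in Y$, modify the play by setting $y_t=y$ and then continuing according to $M$ and $\sigma$. Let $X_t^y$ be the agent's total utility in this play, omitting only the term $v(\theta_t,\omega_t,a_t)$. It is defined even if $y$ has probability zero, because mechanisms and strategies are defined at all histories. Set
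$$P_t(y)=-\mathbb E[X_t^y\mid H_t].$$
We fix a version of $P_t$ that is a measurable function on all histories, with values in $[-C_0,C_0]^Y$.

Let $c_i$ be the average over $t$ of the law of $(\omega_t,P_t,a_t)$ given $\theta_t=\theta^i$. Both sides of (2) equal the expected surplus per round, so (2) holds.

*Step 2: A strategy for the perturbed distribution.* A shock from $(1-h)F+h\hat F$ can be generated as follows. Draw an index $i$ with probability $f_i$, and independently *mark* the round with probability $h$. The shock is $\xi^i$ if the round is marked and $\theta^i$ otherwise. An agent who sees his shock can sample the index and the mark from their conditional law. The sampled pairs then have the joint law just described, independently across rounds.

Let this agent run $\sigma$ on the simulated shocks $\theta^i$, with one change. In a marked round, he computes $P_t$ from the simulated history and takes a measurably selected maximizer $a'$ of $w(\xi^i,\omega_t,P_t,\cdot)$. In the simulated history he records the action $a_t$ that $\sigma$ prescribed.

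*Step 3: Its utility.* Let $J(I)$ be his expected total utility given that the set of marked rounds is $I$. Then $|J(I)|\le C_0$ and $J(\varnothing)=TU(F)$.

Compare $I=\{t\}$ with $I=\varnothing$. The two simulated plays coincide up to $H_t$. They differ only in the round-$t$ value term and in the law of $y_t$, and given $y_t$ they continue in the same way. In both plays, $y_t$ is drawn with fresh randomness and with probabilities determined by $H_t$. Conditioning on $H_t$ therefore gives
$$J(\{t\})-J(\varnothing)=\sum_if_i\,\mathbb E\Big[\max_{a'}w(\xi^i,\omega_t,P_t,a')-w(\theta^i,\omega_t,P_t,a_t)\ \Big|\ \theta_t=\theta^i\Big].$$
The sum of these differences over $t$ is $T\sum_if_i[V^+(\xi^i,c_i)-V(\theta^i,c_i)]$.

The strategy earns
$$j(h)=\sum_Ih^{|I|}(1-h)^{T-|I|}J(I).$$
We have $j(0)=J(\varnothing)$ and $j'(0)=\sum_t[J(\{t\})-J(\varnothing)]$. The second derivative is a sum of $T(T-1)$ averages of second differences of $J$, so $|j''|\le4T^2C_0$ on $[0,1]$. Since the agent's optimal total utility is at least $j(h)$, Taylor's theorem yields (3). ∎

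### A.2 Proof of Lemma 2

Write $g=g_\eta$ and $\phi(F)=U(F)-\langle F,g\rangle$. Let $\bar\phi$ be the supremum of $\phi$ over finitely supported distributions, which is finite.

The utility of a fixed strategy is Lipschitz in $F$ for total variation, with a constant that does not depend on the strategy. Hence $\phi$ is Lipschitz. By Assumption 1, $\bar\phi$ is also the supremum of $\phi$ over the finitely supported members of $\mathcal F$.

Fix such a member $F$, and take the plans $c_i$ from Lemma 1. Let $\xi^i$ attain the minimum that defines $\kappa_g(c_i)$, and put
$$D=\sum_if_i\big[V^+(\xi^i,c_i)-V(\theta^i,c_i)\big].$$
Since $g=\Gamma_\eta g$,
$$g(\theta^i)\ge\eta\big[s(\theta^i,c_i)-\tau(\theta^i)\big]+(1-\eta)\big[V(\theta^i,c_i)+g(\xi^i)-V^+(\xi^i,c_i)\big].$$
We average over $i$, and use (2) and $\Pi_M(F)\ge\langle F,\tau\rangle$, to obtain
$$\langle F,g\rangle\ge\eta\,U(F)+(1-\eta)\big[\langle\hat F,g\rangle-D\big].$$
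Equivalently, $D-\langle\hat F-F,g\rangle\ge\frac{\eta}{1-\eta}\phi(F)$. By (3), for every $h\in(0,1]$,
$$\bar\phi\ \ge\ \phi\big((1-h)F+h\hat F\big)\ \ge\ \Big(1+\frac{h\eta}{1-\eta}\Big)\phi(F)-2TC_0h^2.$$
Taking the supremum over $F$ gives $\frac{\eta}{1-\eta}\bar\phi\le2TC_0h$. Letting $h\to0$ shows that $\bar\phi\le0$. Finally, $g(\theta)\ge U(\delta_\theta)\ge0$. ∎

### A.3 Proof of Theorem 1

Fix $\theta$, and let $c$ attain the maximum in (4) for $g=g_\eta$. Taking $\xi=\theta$ in the definition of $\kappa_{g_\eta}$ shows that $V(\theta,c)+\kappa_{g_\eta}(c)\le g_\eta(\theta)$. Because $g_\eta(\theta)$ is a weighted average of the two brackets in (4), it follows that
$$s(\theta,c)-\tau(\theta)\ge g_\eta(\theta). \tag{5}$$
Let $C_1=\|s\|+\|\tau\|$. By (5) and Lemma 2, $0\le g_\eta\le C_1$. Rearranging the fixed-point equation gives
$$0\le g_\eta(\theta)-V(\theta,c)-\kappa_{g_\eta}(c)=\frac{\eta}{1-\eta}\big[s(\theta,c)-\tau(\theta)-g_\eta(\theta)\big]\le\frac{\eta\,C_1}{1-\eta}. \tag{6}$$

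The functions $s(\cdot,c)$ and $V(\cdot,c)$, for $c\in\mathcal C$, are equicontinuous. By (4), so are the functions $g_\eta$. By the Arzelà–Ascoli theorem, $g_\eta$ converges uniformly along some sequence $\eta\to0$ to a continuous $g\ge0$. Along this sequence, $\kappa_{g_\eta}\to\kappa_g$ uniformly.

Since $\mathcal C$ is compact, we may pass to the limit in (5) and (6). Thus every $\theta$ admits a plan $c\in\mathcal C$ with
$$V(\theta,c)+\kappa_g(c)=g(\theta),\qquad s(\theta,c)-g(\theta)\ge\tau(\theta). \tag{7}$$
The pairs $(\theta,c)$ that satisfy (7) form a closed subset of the compact space $\Theta\times\mathcal C$. The Kuratowski–Ryll-Nardzewski theorem therefore gives a Borel selection $\theta\mapsto c_\theta$.

Let $S$ answer report $\theta$ with the plan $c_\theta$, with all payments reduced by $\kappa_g(c_\theta)$. Its payments are uniformly bounded. By (7), a truthful and obedient agent receives $g(\theta)\ge0$. An agent with shock $\theta$ who reports $\xi$ receives at most
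$$V^+(\theta,c_\xi)+\kappa_g(c_\xi)\le g(\theta).$$
Hence (IC) and (IR) hold. The second part of (7) says that $\Pi_S\ge\tau$. ∎

### A.4 Proof of Theorem 2

By Assumption 2, the regret of $S^{\times T}$ at $F\in\mathcal F$ is
$$T\langle F,s^*-\Pi_S\rangle\le T\sup_\theta\{s^*(\theta)-\Pi_S(\theta)\}.$$
Conversely, suppose $M$ has worst-case regret $R$. The function $\tau=s^*-R/T$ is continuous and satisfies the hypothesis of Theorem 1. Hence some $S$ has $T\sup_\theta\{s^*(\theta)-\Pi_S(\theta)\}\le R$.

Taking infima in these two comparisons proves Part 1. The first comparison then gives Part 2. Applying the comparisons to an optimal $S$ and to an optimal $M$, respectively, gives Part 3. ∎

## B Proof of Proposition 1

Payoffs are observable because $u=0$. By Theorem 2, it suffices to solve (1). For $\theta>0$, let $\rho(\theta)=\theta/\psi(\theta)$. This function is continuous and nondecreasing, and $\rho(1)=1$.

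*Upper bound.* In the proposed mechanism, the buyer's utility is
$$\theta(1+\ln\beta)-\beta\psi(\theta)+r_\psi.$$
At $\theta=0$ this equals $r_\psi\ge0$ for every $\beta$. For $\theta>0$ it is maximized at $\beta=\max\{\rho(\theta),1/e\}$.

If $\rho(\theta)\ge1/e$, the maximum is $r_\psi+\theta\ln\rho(\theta)\ge0$. Otherwise it is $r_\psi-\psi(\theta)/e$. In that case some $\theta_1>\theta$ has $\rho(\theta_1)=1/e$, and so
$$r_\psi\ge\theta_1=\psi(\theta_1)/e\ge\psi(\theta)/e.$$
Thus (IR) holds. The expected revenue is $\beta\psi(\theta)-r_\psi\ge\theta-r_\psi$, so the regret is at most $r_\psi$.

*Lower bound.* Let $S$ have regret at most $r$ at every shock, and write $G=G_S$. For $\theta>0$, put $\ell(\theta)=(r-G(\theta))/\theta$.

Fix $0<\xi<\theta\le1$. Report $\xi$ leads to some allocation probability $x$. For a buyer with any value $z$, it leads to an expected payment of the form $b_0+b_1\psi(z)$. The regret at $\xi$ is $\xi(1-x)+G(\xi)$, so
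$$x\ge1-\ell(\xi). \tag{8}$$
A buyer with value zero can report $\xi$, so $-b_0\le G(0)\le r$. Using (IC), $r+b_0\ge0$, and $\psi(\theta)\ge\psi(\xi)$, we obtain
$$\begin{aligned}
\ell(\theta)\rho(\theta)=\frac{r-G(\theta)}{\psi(\theta)}&\le\frac{r+b_0}{\psi(\theta)}+b_1-\rho(\theta)x\\
&\le\frac{r+b_0}{\psi(\xi)}+b_1-\rho(\theta)x=\ell(\xi)\rho(\xi)-[\rho(\theta)-\rho(\xi)]\,x.
\end{aligned}$$
Substituting (8) gives
$$\ell(\xi)\ge\ell(\theta)+\frac{\rho(\theta)-\rho(\xi)}{\rho(\theta)}.$$
We sum this inequality along partitions of $[\xi,1]$ whose mesh tends to zero. Since $\ell(1)\ge0$, the result is $\ell(\xi)\ge\ln(1/\rho(\xi))$. By (IR),
$$r\ge\xi\,\ell(\xi)\ge\xi\ln\frac{\psi(\xi)}{\xi}.$$
Maximizing over $\xi$ gives $r\ge r_\psi$.

*Signals observed only upon allocation.* Expected payments remain affine in $\psi$, so the lower bound is unchanged. For the upper bound, allocate with probability $x_\epsilon=\epsilon+(1-\epsilon)(1+\ln\beta)$, and charge $(1-\epsilon)(\beta\tilde y-r_\psi)/x_\epsilon$ upon allocation. The buyer's utility is $\epsilon\theta$ plus $1-\epsilon$ times his former utility, so (IC) and (IR) still hold. The regret is at most $r_\psi+\epsilon$, and $\epsilon>0$ is arbitrary. ∎

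## C Missing Proofs from Section 5

### C.1 Proof of Theorem 3

If $\mathcal F$ is dense, Theorem 2 applies. Suppose it is not, and write $\Theta=\{0,1,\dots,n\}$. Choose a full-support distribution $F^0=(f^0_j)$ outside the closure of $\mathcal F$. Let $q_0=1-f_0^0$ and $\nu_j=f_j^0/q_0$ for $j\ge1$. For any $F=(f_j)$, put
$$q=1-f_0,\qquad d=\sum_{j\ge1}|f_j-q\nu_j|\le2q.$$
We have $\|F-F^0\|_1\le d+2|q-q_0|$. Hence there is $\gamma\in(0,1)$ such that each $F\in\mathcal F$ satisfies at least one of
$$\text{(i) }d>3\gamma,\qquad\text{(ii) }q<q_0-3\gamma,\qquad\text{(iii) }q>q_0+3\gamma.$$

*Step 1: The game.* The outcomes are $\emptyset$ and trade, and the actions are $0$ and $1$. Under $\emptyset$ the signal is constant. Under trade, $v=a\mathbf 1\{\theta\ne0\}$ and the signal is a pair $(j,z)$:

- If $\theta\ne0$, then $j=\theta$ and $z=a$.
- If $\theta=0$, then $j\sim\nu$ and, independently, $z$ is Bernoulli with mean $a\gamma$.

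Under trade the principal receives $Kz/\gamma$, where $K=8/\gamma$. Payoffs are observable. Trade with action $1$ is efficient at every shock, and $s^*(0)=K$.

*Step 2: Static mechanisms.* Fix $S$, and let $x$ be the probability that shock $0$ trades and takes action $1$. The regret at shock $0$ is at least $(1-x)K$.

Consider an imitator whose shock is drawn from $\nu$, who reports $0$ and obeys. For a schedule $P$ offered with trade, let $\bar P_z=\sum_j\nu_jP(j,z)$. If action $1$ is recommended, obedience of shock $0$ requires $\bar P_1\le\bar P_0$ almost surely. The imitator then earns
$$1-\bar P_1\ge1-\big[(1-\gamma)\bar P_0+\gamma\bar P_1\big],$$
which is at least one more than shock $0$ earns. In all other cases the two earn the same.

By (IC) and (IR), $\sum_j\nu_jG_S(j)\ge x$. The regret at shock $j$ is at least $G_S(j)$. Since $\mathcal F$ contains the point masses, the worst-case regret per round of $S^{\times T}$ is at least
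$$\max\{x,(1-x)K\}\ge\frac{K}{K+1}>1-\frac\gamma8. \tag{9}$$

*Step 3: A dynamic mechanism.* Trade in every round. Let $\hat z$ be the average of the $z_t$, and let $\hat d$ be the $\ell_1$ distance between $\nu$ and the empirical law of the $j_t$. With $\epsilon=\gamma/12$, charge $T(\Phi-2\epsilon-\epsilon\hat z)$ at the end, where
$$\Phi=\begin{cases}\frac12\min\{\hat d,\gamma\},&\hat z\le q_0,\\[2pt] \frac12\gamma,&\hat z>q_0.\end{cases}$$
The agent faces a finite decision problem, and we recommend any optimal strategy. All $o(1)$ terms below are uniform in $F$.

Couple the plays so that $z_t=a_t\zeta_t$, where $\zeta_t$ is the value that $z_t$ would take under action $1$. Let $\hat\zeta$ be the average of the $\zeta_t$, and let $\hat q$ be the fraction of nonzero shocks. The variables $\hat d,\hat q,\hat\zeta$ do not depend on the actions. They converge in probability, uniformly in $F$, to $d$, $q$, and $q+\gamma(1-q)$.

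Let $L=\hat\zeta-\hat z$, and let $L_1\le L$ be the fraction of rounds with $\theta_t\ne0$ and $a_t=0$. The agent's utility per round is
$$\hat q-L_1-\Phi+2\epsilon+\epsilon(\hat\zeta-L). \tag{10}$$
Let $\Phi^1\le\gamma/2$ be the value of $\Phi$ when he always takes action $1$. With probability $1-o(1)$, every sequence of actions satisfies
$$\Phi+L_1\ge\Phi^1. \tag{11}$$
Indeed, the following statements hold with that probability.

- In case (i), $\hat d\ge\gamma$, so $\Phi=\Phi^1=\gamma/2$.
- In case (ii), $\hat z\le\hat\zeta\le q_0$, so $\Phi=\Phi^1=\frac12\min\{\hat d,\gamma\}$.
- In case (iii), $\hat q>q_0+\gamma$, so $\Phi^1=\gamma/2$. Since $\hat z\ge\hat q-L_1$, either $\Phi=\gamma/2$ or $L_1>\gamma$.

These cases, together with $d\le2q$, also show that
$$-o(1)\le q-\mathbb E\Phi^1\le1-\gamma/2+o(1).$$
Always taking action $1$ therefore gives positive utility for large $T$, and the agent participates. Comparing his optimal strategy with this one, (10) and (11) give $\epsilon\,\mathbb EL=o(1)$.

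Regret is lost surplus plus the agent's utility. Per round, it is at most
$$(1+K/\gamma)\,\mathbb EL+q-\mathbb E\Phi^1+3\epsilon+o(1)\le1-\gamma/4+o(1).$$
Comparison with (9) completes the proof. ∎

### C.2 Proof of Theorem 4

Theorem 2 gives $\mathrm{Regret}_B(T)\ge Tr^*$. For the upper bound, fix a single-round mechanism $S$ whose worst-case regret $r$ satisfies $\|v\|+r<B$, and fix a small $\eta>0$.

The function $G=G_S$ satisfies $0\le G\le r$. It is continuous because it is the supremum of the equicontinuous family $V^+(\cdot,c_\xi)$. By compactness, there is a finite menu of plans of $S$, and a Borel assignment $\theta\mapsto c(\theta)$ into this menu, such that
$$V(\theta,c(\theta))\ge G(\theta)-\eta^2,\qquad s(\theta,c(\theta))-V(\theta,c(\theta))\ge s^*(\theta)-r-\eta. \tag{12}$$

*Step 1: The mechanism.* In an active round, the agent selects a plan from the menu, and the principal draws and announces $(\omega_t,P_t,a)$. With $a_t$ the action he actually takes, define
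$$V_t=v(\theta_t,\omega_t,a_t)-P_t(y_t),\qquad\Pi_t=\tilde u(\omega_t,y_t)+P_t(y_t).$$
The principal bills $Q_t=P_t(y_t)-\eta\Pi_t-b$, where $b=\eta(r+3\eta)$. Let $\bar Q$ be a bound on $|Q_t|$.

Starting from $D_0=0$, she charges the projection $p_t$ of $D_{t-1}+Q_t$ onto $[-B,B]$, and sets $D_t=D_{t-1}+Q_t-p_t$. Activity ends when $|D_t|>T^{2/3}$, or when only $\lceil(T^{2/3}+\bar Q)/B\rceil$ rounds remain. Thereafter the outcome is $\emptyset$ and nothing is billed, while payments continue by the same rule.

The account is always cleared by round $T$. The parties therefore receive, in expectation,
$$\sum_{t\text{ active}}(V_t+\eta\Pi_t+b)\qquad\text{and}\qquad\sum_{t\text{ active}}\big((1-\eta)\Pi_t-b\big).$$
An optimal strategy exists by backward induction, because the menu and $Y$ are finite, $A$ is compact, and $v$ and $\pi$ are continuous. We recommend any optimal strategy.

*Step 2: A reference strategy.* Suppose the agent selects $c(\theta_t)$ and obeys. The conditional mean of $Q_t$ then has absolute value at most $\|v\|+r+O(\eta)$, which is at most $B$ for small $\eta$.

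Let $N_t$ be the martingale of centered bills. If $D_t>0$ and $k<t$ is the last time with $D_k\le0$, then
$$D_t\le\sum_{k<j\le t}(Q_j-B)\le N_t-N_k.$$
The negative case is symmetric, so $|D_t|\le2\max_{k\le t}|N_k|$. By Doob's inequality, the balance exceeds $T^{2/3}$ in absolute value with probability $O(T^{-1/3})$.

The expected number of inactive rounds is thus $o(T)$, uniformly in $F$. By (12), the reference strategy earns at least
$$T\big[\langle F,G\rangle+\eta(\langle F,s^*\rangle-r-2\eta)+b\big]-o(T)\ \ge\ \eta^2T-o(T). \tag{13}$$
In particular, the agent participates for large $T$.

*Step 3: The optimal strategy.* Under any strategy, (IC) and $G\ge0$ imply $\mathbb E\sum_{t\text{ active}}V_t\le T\langle F,G\rangle$. The subsidies total at most $bT$. An optimal strategy earns at least the left side of (13), so it must satisfy
$$\mathbb E\sum_{t\text{ active}}\Pi_t\ge T(\langle F,s^*\rangle-r-2\eta)-o(T).$$
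The principal's regret is consequently at most $T(r+O(\eta))+o(T)$. We let $T\to\infty$, then $\eta\to0$, and finally $r\to r^*$. ∎

### C.3 Proof of Proposition 2

The dynamic claim follows from Theorem 4, since $\|v\|+r_\psi\le1+1/e<B$.

For the static claim, the randomized price of Bergemann and Schlag (2008) has distribution function $1+\ln p$ on $[1/e,1]$. It ignores the signal, respects the cap, and has regret $1/e$.

Conversely, consider a single-round mechanism with cap $B$ and worst-case regret $r$, and use the notation of Appendix B. The cap implies $|b_1|\le\epsilon:=2B|\mu_1|$. For $0<\xi<\theta$, (IC) gives $G(\theta)\ge G(\xi)+(\theta-\xi)x-\epsilon$. With (8), this yields
$$\ell(\xi)\ge\ell(\theta)+\frac{\theta-\xi-\epsilon}{\theta}.$$
Summing over a uniform partition $1/e=z_0<\dots<z_m=1$, we obtain
$$er\ge\ell(1/e)\ge\sum_{i=1}^m\frac{z_i-z_{i-1}}{z_i}-em\epsilon.$$
As $\mu_1\to0$ and then $m\to\infty$, the right side tends to $1$. ∎
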